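# A short proof of consistency for a covariance estimator of empirical volume fractions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Böhm, Heinrich, & Schmidt (2004) gave an asymptotically unbiased and mean-square consistent estimator for the asymptotic covariance matrix of the empirical volume fractions of jointly stationary random closed sets. They assume convex windows with diverging inradius $\rho$, a diverging truncation radius of order $o(\sqrt\rho)$, and covariance conditions of second and fourth order. We give a short, self-contained proof of their full theorem. The estimator is written as one integral over pairs of points, after which its random error is bounded without any control of edge effects. For the multiphase Boolean model, the covariance conditions are checked directly when the grain volume has a finite second moment.

Key words: Random closed set; volume fraction; asymptotic covariance matrix; mean-square consistency; Boolean model

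## 1 Preliminaries

We use the language of Stoyan, Kendall, & Mecke (1995). Let $\Xi_1,\ldots,\Xi_r$ be jointly stationary (or *stationarily connected*) random closed sets in $\mathbb R^d$. Their indicator fields $\xi_k(x)=\mathbf 1_{\Xi_k}(x)$ are bounded and jointly measurable, so expectations commute with integrals over bounded Borel sets. With $o$ denoting the origin, put

$$
p_k=\mathbb E\,\xi_k(o),\qquad C_{kl}(h)=\mathbb E\,\xi_k(o)\xi_l(h),\qquad \mathrm{Cov}_{kl}(h)=C_{kl}(h)-p_kp_l .
$$

We also need the two-point products

$$
\eta^{kl}_x(v)=\xi_k(v-x)\,\xi_l(v)=\mathbf 1_{\Xi_l\cap(\Xi_k+x)}(v),
$$

which have mean $C_{kl}(x)$ for every $v$.

The Lebesgue measure of a set $B$, in any dimension, is $|B|$. For a matrix, $|\cdot|$ is the Frobenius norm, and for a random variable, $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. We write $b(a,s)$ for the closed ball with centre $a$ and radius $s$, and $\kappa_d=|b(o,1)|$.

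A *window* is a bounded Borel set $W\subset\mathbb R^d$ with $|W|>0$. Its inradius is denoted by $\rho(W)$ and its set covariance by $\gamma_W(h)=|W\cap(W+h)|$.

## 2 Motivation from the testing of volume fractions

From an image observed in $W$, one estimates $p_k$ and $C_{kl}(h)$ by

$$
\hat p_{W,k}=\frac1{|W|}\int_W\xi_k(v)\,dv,\qquad
\hat C_{W,kl}(h)=\frac1{\gamma_W(h)}\int_{W\cap(W+h)}\eta^{kl}_h(v)\,dv, \tag{2.1}
$$

where $0/0=0$. Stationarity and Fubini's theorem give

$$
|W|\operatorname{Cov}(\hat p_{W,k},\hat p_{W,l})=\int_{\mathbb R^d}\frac{\gamma_W(h)}{|W|}\,\mathrm{Cov}_{kl}(h)\,dh. \tag{2.2}
$$

An asymptotic test of $(p_1,\ldots,p_r)$ requires an estimate of the large-window counterpart of (2.2), the matrix

$$
\Sigma=\Big(\int_{\mathbb R^d}\mathrm{Cov}_{kl}(h)\,dh\Big)_{k,l=1}^r .
$$

For this purpose Böhm, Heinrich, & Schmidt (2004), cited below as BHS, choose a bounded Borel set $V$ of lags and use

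$$
\hat\sigma_{kl}(W,V)=\frac1{|W|}\int_V\gamma_W(h)\big(\hat C_{W,kl}(h)-\hat p_{W,k}\,\hat p_{W,l}\big)\,dh. \tag{2.3}
$$

Their main result, Theorem 3.1, states that this estimator is consistent under the conditions recalled in Section 3. Related estimators are treated by Pantle, Schmidt, & Spodarev (2010) for fields on $\mathbb R^d$, and by Heinrich & Prokešová (2010) and Heinrich, Lück, & Schmidt (2012) for point processes. For lattice fields under mixing assumptions, see Prause & Steland (2018) and Baumhakel, Hörmann, & Neumann (2026).

The proof in BHS begins by replacing the weight $\gamma_W(h)/|W|$ in (2.3) by $1$. This exposes the denominator of $\hat C_{W,kl}$, which must then be controlled uniformly in $h$. We instead let the weight cancel that denominator. The boundary of $W$ then affects only a domain of integration, and in the variance estimate this domain can simply be enlarged.

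## 3 Consistency of the covariance estimator

**Theorem 3.1** (BHS) *Let $\Xi_1,\ldots,\Xi_r$ be jointly stationary random closed sets, and let $W_n$ be convex compact windows with $\rho_n=\rho(W_n)\to\infty$. Let $V_n=b(o,\varepsilon_n\sqrt{\rho_n})$, where $0<\varepsilon_n\to0$ and $\varepsilon_n^2\rho_n\to\infty$. Suppose there are finite constants $c_0,c_1$ such that, for all $k,l$ and $n$,*

$$
\int_{V_n}\int_{V_n}\int_{\mathbb R^d}\big|\operatorname{Cov}\big(\eta^{kl}_x(o),\eta^{kl}_y(z)\big)\big|\,dz\,dy\,dx\le c_0|V_n|^2, \tag{3.1}
$$

$$
\int_{\mathbb R^d}|\mathrm{Cov}_{kl}(h)|\,dh\le c_1. \tag{3.2}
$$

*Then the matrices $\hat\Sigma_n=(\hat\sigma_{kl}(W_n,V_n))_{k,l=1}^r$ satisfy*

$$
\mathbb E\,|\hat\Sigma_n-\Sigma|^2\to0\qquad\text{and}\qquad \mathbb E\,\hat\Sigma_n\to\Sigma .
$$

**Proof** Fix $k,l$, and write $W,V,\rho,\hat p_k,\eta$ for $W_n,V_n,\rho_n,\hat p_{W_n,k},\eta^{kl}$. Put

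$$
D=\{(v,x)\in W\times V:\ v-x\in W\},\qquad T=\int_D\eta_x(v)\,d(v,x).
$$

The section of $D$ at $x\in V$ is $W\cap(W+x)$. Hence (2.3) reads $\hat\sigma_{kl}=(T-|D|\,\hat p_k\hat p_l)/|W|$, and $\mathbb ET-|D|\,p_kp_l=\int_V\gamma_W(h)\mathrm{Cov}_{kl}(h)\,dh$. Therefore

$$
\hat\sigma_{kl}-s=\frac{T-\mathbb ET}{|W|}-\frac{|D|}{|W|}\,(\hat p_k\hat p_l-p_kp_l),
\qquad\text{where}\quad s=\int_V\frac{\gamma_W(h)}{|W|}\,\mathrm{Cov}_{kl}(h)\,dh. \tag{3.3}
$$

The variance of $T$ is the integral of $\operatorname{Cov}(\eta_x(v),\eta_y(w))$ over $D\times D$. Take absolute values and enlarge the domain. By stationarity and (3.1),

$$
\operatorname{Var}T\le\int_{W\times V}\int_{\mathbb R^d\times V}\big|\operatorname{Cov}\big(\eta_x(o),\eta_y(w-v)\big)\big|\,d(w,y)\,d(v,x)\le c_0|W||V|^2 .
$$

By (2.2) and (3.2), both $\hat p_k$ and $\hat p_l$ have variance at most $c_1/|W|$. Moreover $|\hat p_k\hat p_l-p_kp_l|\le|\hat p_k-p_k|+|\hat p_l-p_l|$, as all four numbers lie in $[0,1]$. Since $|D|\le|W||V|$, the triangle inequality in (3.3) gives

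$$
\|\hat\sigma_{kl}-s\|_2\le\big(\sqrt{c_0}+2\sqrt{c_1}\big)\frac{|V|}{\sqrt{|W|}}. \tag{3.4}
$$

This tends to $0$, because $|V|=\kappa_d\varepsilon_n^d\rho^{d/2}$ and $|W|\ge\kappa_d\rho^d$.

It remains to find the limit of the number $s$. Fix $h\ne o$, take $n$ so large that $t=\|h\|/\rho<1$, and choose a ball $b(a,\rho)\subseteq W$. Both $a$ and $a-h/t$ belong to $W$. By convexity, $W$ contains $(1-t)W+ta$ and its translate by $-h$. Thus

$$
\Big(1-\frac{\|h\|}{\rho}\Big)^d\le\frac{\gamma_W(h)}{|W|}\le1. \tag{3.5}
$$

Also $h\in V$ for all large $n$. Dominated convergence, using (3.2), yields $s\to\int_{\mathbb R^d}\mathrm{Cov}_{kl}(h)\,dh$.

Together with (3.4), this shows that every entry of $\hat\Sigma_n-\Sigma$ tends to $0$ in $L^2$. Hence $|\mathbb E\hat\Sigma_n-\Sigma|^2\le\mathbb E|\hat\Sigma_n-\Sigma|^2\to0$. $\square$

The shapes of $W$ and $V$ played no part in deriving (3.4). So the proof also gives an error bound for a single window of arbitrary shape.

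**Corollary 3.2** *Let $W$ be any window and $V$ any bounded Borel set. If (3.2) holds, and (3.1) holds with $V$ in place of $V_n$, then*

$$
\big\|\hat\sigma_{kl}(W,V)-|W|\operatorname{Cov}(\hat p_{W,k},\hat p_{W,l})\big\|_2
\le\big(\sqrt{c_0}+2\sqrt{c_1}\big)\frac{|V|}{\sqrt{|W|}}+\int_{\mathbb R^d\setminus V}|\mathrm{Cov}_{kl}(h)|\,dh .
$$

**Proof** Apply (3.4), and note that $s$ differs from (2.2) by at most the last integral. $\square$

**Remarks**

1. Conditions (3.1) and (3.2) are conditions (3.4) and (3.5) of BHS. Their further requirements that $W_n$ and $\varepsilon_n$ be monotone, that $V_n\subset W_n$, and that $0<p_k<1$ are not needed.

2. Five steps of the proof in BHS no longer occur:

   - the reduction to an unweighted estimator, through uniform convergence of $\gamma_{W_n}/|W_n|$ on $V_n$;
   - a separate calculation of the bias;
   - the calculation of the covariance of $\hat C_{W,kl}(x)$ and $\hat C_{W,kl}(y)$, which involves the intersection of four translates of the window;
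   - a lower bound for the denominators $\gamma_{W_n}(h)$, uniformly on $V_n$;
   - a separate treatment of the truncation error.

   In their place stand one enlargement of a domain and one use of dominated convergence.

   The first step also needs more justification than it receives in BHS. Comparison with the inball gives only the asymptotic lower bound $\pi/4$ for $\gamma_{W_n}/|W_n|$ when the windows are squares. In addition, uniform convergence of a weight does not by itself allow its removal from an integral over a set of diverging volume. Neither difficulty arises above.

3. The separate handling of the estimated means and the inequality for $\hat p_k\hat p_l$ are taken from BHS, who likewise bound variances by integrals of absolute covariances. Summing over pairs of points is the usual way to write such estimators for point processes; see Section 3.4 of Heinrich, Lück, & Schmidt (2012). Inequality (3.5) is standard convex geometry, and its linearized form appears in formula (2.2) of that paper. We claim no novelty for these devices individually. Our comparison is with BHS; we have not been able to examine the proofs in Pantle, Schmidt, & Spodarev (2010).

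4. Put $m(x,y,z)=\mathbb E\,\eta^{kl}_x(o)\eta^{kl}_y(z)$. The integrand in (3.1) is $|m(x,y,z)-C_{kl}(x)C_{kl}(y)|$, which is the quantity used in the proof of BHS. In their displayed hypothesis two indices are interchanged, so that $C_{kl}(-x)$ appears instead of $C_{kl}(x)$. This seems to be a misprint, but the literal version is covered as well.

   Indeed, $m(x,y,z)=m(y,x,-z)$ by stationarity. Under the literal hypothesis, for almost all $(x,y)\in V_n^2$, both
   $$m(x,y,\cdot)-C_{kl}(-x)C_{kl}(y)\qquad\text{and}\qquad m(x,y,\cdot)-C_{kl}(x)C_{kl}(-y)$$
   are therefore integrable over $\mathbb R^d$. The two subtracted constants must then agree. Integration over $y\in V_n=-V_n$ gives $(C_{kl}(-x)-C_{kl}(x))\int_{V_n}C_{kl}(y)\,dy=0$. If this integral vanishes, then $C_{kl}=0$ almost everywhere on $V_n$. In either case $C_{kl}(-x)=C_{kl}(x)$ almost everywhere on $V_n$, and (3.1) follows.

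## 4 Cross-covariances of the multiphase Boolean model

The example in BHS can also be treated briefly. Nothing in this section is needed for Theorem 3.1.

Consider a stationary Boolean model with intensity $\lambda$ and compact typical grain $M_0$ of law $Q$, where $\mathbb E|M_0|<\infty$. We use two basic facts; see Last & Penrose (2018, Chapter 5). First, the germ–grain pairs form a Poisson process $\Psi$ with intensity measure $\mu(dy,dK)=\lambda\,dy\,Q(dK)$. Second, the restrictions of a Poisson process to disjoint sets are independent.

Let $A_x=\{(y,K):x\in K+y\}$. Then $\Phi(x)=\Psi(A_x)$ counts the grains covering $x$, and the phases are $\Xi_k=\{x:\Phi(x)\ge k\}$. By Fubini's theorem, $\mu(A_x)=\lambda\mathbb E|M_0|$ and

$$
g(h):=\mu(A_x\cap A_{x+h})=\lambda\,\mathbb E|M_0\cap(M_0+h)|,\qquad \int_{\mathbb R^d}g(h)\,dh=\lambda\,\mathbb E\big(|M_0|^2\big). \tag{4.1}
$$

**Theorem 4.1** (BHS) *Let $\mathbb E|M_0|<\infty$ and $h\in\mathbb R^d$. Put $\alpha=g(h)$ and $\beta=\lambda\mathbb E|M_0|-\alpha$. For $0\le i\le j$,*

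$$
\mathbb P\big(\Phi(o)=i,\ \Phi(h)=j\big)=e^{-\alpha-2\beta}\sum_{q=0}^i\frac{\alpha^{i-q}\,\beta^{\,j-i+2q}}{q!\,(i-q)!\,(j-i+q)!}.
$$

**Proof** The numbers of points of $\Psi$ in $A_o\setminus A_h$, $A_o\cap A_h$ and $A_h\setminus A_o$ are independent Poisson variables with means $\beta,\alpha,\beta$. The event occurs exactly when they equal $q$, $i-q$ and $j-i+q$ for some $q\in\{0,\ldots,i\}$. $\square$

This argument is the alternative sketched in Remark 5 of BHS, stated directly on the germ–grain space; compare also Iyer, Manjunath, & Yogeshwaran (2007). The same splitting into three sets verifies the hypotheses of Theorem 3.1. BHS assert their validity in their Remarks 2 and 3, where the fourth-order condition is referred to the methods of an earlier paper by Heinrich.

**Proposition 4.2** *If $\mathbb E(|M_0|^2)<\infty$, then the phases $\Xi_1,\ldots,\Xi_r$ satisfy (3.1) and (3.2) with $c_1=\lambda\mathbb E(|M_0|^2)$ and $c_0=4c_1$.*

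**Proof** Let $F$ and $G$ be $[0,1]$-valued functions of the restrictions of $\Psi$ to measurable sets $A$ and $B$, respectively. Let $F'$ and $G'$ be their conditional expectations given the restriction to $A\cap B$. Given that restriction, $F$ and $G$ are independent, so $\operatorname{Cov}(F,G)=\operatorname{Cov}(F',G')$.

Both $F'$ and $G'$ take values in $[0,1]$ and are constant on the event $\{\Psi(A\cap B)=0\}$. Each therefore has variance at most $\mathbb P(\Psi(A\cap B)>0)\le\mu(A\cap B)$. By the Cauchy–Schwarz inequality,

$$
|\operatorname{Cov}(F,G)|\le\mu(A\cap B). \tag{4.2}
$$

Taking $A=A_o$ and $B=A_h$ gives $|\mathrm{Cov}_{kl}(h)|\le g(h)$. Taking $A=A_{-x}\cup A_o$ and $B=A_{z-y}\cup A_z$ gives

$$
\big|\operatorname{Cov}\big(\eta^{kl}_x(o),\eta^{kl}_y(z)\big)\big|\le g(z)+g(z+x)+g(z-y)+g(z+x-y).
$$

Integrate these bounds and use (4.1). $\square$

Covariance bounds of the type (4.2) are familiar for Poisson functionals; for functions of two Poisson counts, see Lemma 1 of Biermé, Durieu, & Surgailis (2025). The phases are almost surely closed if $\mathbb E|M_0\oplus b(o,1)|<\infty$. However, Section 3 used closedness only for the joint measurability of the indicator fields, which holds here in any case. Thus, for $W_n$ and $V_n$ as in Theorem 3.1, the condition $\mathbb E(|M_0|^2)<\infty$ makes $\hat\Sigma_n$ asymptotically unbiased and mean-square consistent in this model.

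## References

Baumhakel, J., Hörmann, S., & Neumann, M. (2026). Testing isotropy of random fields with values in abstract spaces. arXiv:2611.14011.

Biermé, H., Durieu, O., & Surgailis, D. (2025). Limit distribution of the sample volume fraction of Boolean set. arXiv:2505.13340.

Böhm, S., Heinrich, L., & Schmidt, V. (2004). Asymptotic properties of estimators for the volume fractions of jointly stationary random sets. *Statistica Neerlandica* 58, 388–406. (Numbering and comments above refer to the version with "stationarily connected random sets" in its title.)

Heinrich, L., Lück, S., & Schmidt, V. (2012). Non-parametric asymptotic statistics for the Palm mark distribution of β-mixing marked point processes. arXiv:1205.5044.

Heinrich, L., & Prokešová, M. (2010). On estimating the asymptotic variance of stationary point processes. *Methodology and Computing in Applied Probability* 12, 451–471.

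Iyer, S. K., Manjunath, D., & Yogeshwaran, D. (2007). Limit laws for k-coverage of paths by a Markov-Poisson-Boolean model. arXiv:0706.0789.

Last, G., & Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Pantle, U., Schmidt, V., & Spodarev, E. (2010). On the estimation of integrated covariance functions of stationary random fields. *Scandinavian Journal of Statistics* 37, 47–66.

Prause, A., & Steland, A. (2018). Estimation of the asymptotic variance of univariate and multivariate random fields and statistical inference. *Electronic Journal of Statistics* 12, 890–940.

Stoyan, D., Kendall, W. S., & Mecke, J. (1995). *Stochastic Geometry and its Applications*, 2nd ed. Wiley, Chichester.
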